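# Causal Autoregressive Flows under Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Khemakhem et al. (2021) proved that a bivariate affine autoregressive flow with Gaussian noise and a non-linear, invertible location function has an identifiable causal direction. Their theorem and its later extensions require the variables to be recorded exactly. We show that it holds in every dimension when each variable is corrupted by an independent additive error of unknown law. The errors need only be rougher than a Gaussian, which allows all bounded errors and Laplace, logistic, Student and Cauchy errors. First, we prove that the graph, the mechanisms and the error laws are determined up to translation, with no assumption of differentiability or moments. Second, we give a necessary and sufficient condition on the mechanisms, valid at almost all noise levels. Third, for two variables and mechanisms of polynomial growth, we allow arbitrary errors, including Gaussian ones, at all but two noise levels. Finally, we give conditions under which the causal ordering survives errors that are dependent across variables.

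## 1 INTRODUCTION

The variables that take part in a causal mechanism are seldom the ones that an instrument records. Neural activity, gene expression and income are all observed through noisy proxies. This matters for causal discovery, because an error on a cause changes the conditional law of its effect. A structural equation model (SEM) that describes the variables exactly will in general fit their measurements in neither direction.

Identifiable SEMs are usually obtained by restricting the mechanisms, as in additive noise and post-non-linear models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). Khemakhem et al. (2021) showed that affine autoregressive flows, in which the cause controls both the location and the scale of the effect, are another such class. Their Theorem 1 identifies the direction between two variables when the noise is Gaussian and the location function is non-linear and invertible. Later work treats other noise laws and more variables (Immer et al., 2023; Strobl and Lasko, 2023; Yin et al., 2024; Chikahara, 2026; Xia et al., 2026). All of these results start from the density of the error-free variables.

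In this work, that density is not given. We observe one noisy copy of each variable, with no replicates, instruments or knowledge of the error laws. Our main result is that the theorem of Khemakhem et al. remains true in this setting, for any number of variables, and that the entire SEM can be recovered. The only new restriction is that the characteristic functions of the errors decay more slowly than a Gaussian one, in a sense made precise below.

The main difficulty comes from the tails. General results on deconvolution with an unknown error law need the signal to have a moment generating function (Gassiat et al., 2022; Hälvä et al., 2021). A flow as simple as $x_2=x_1^3+z_2$ has none. We use instead the fact that each variable of a flow has light tails once the others are confined to a compact set. The central step is to show that this confinement can be carried out through the unknown errors.

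## 2 PRELIMINARIES

### 2.1 Affine Flows as Structural Equation Models

Let $\pi$ be an ordering of $d$ variables, and let $\mathbf x_{<\pi(j)}$ denote the variables that precede $x_j$. A *flow* is a random vector defined by

$$
x_j=t_j(\mathbf x_{<\pi(j)})+v_j(\mathbf x_{<\pi(j)})\,z_j,\qquad j=1,\dots,d. \tag{1}
$$

The noise variables $z_j$ are independent. The *mechanisms* $t_j$ and $v_j=e^{s_j}>0$ are continuous. The flow is *Gaussian* if every $z_j$ is standard normal.

The graph $\mathcal G$ of the flow has an edge $i\to j$ when $(t_j,v_j)$ depends on $x_i$. A set of nodes is *ancestral* if it contains the parents of its members, and a *sink* is a node with no children. A function is *quadratic in* $x_i$ if, for every value of its other arguments, it is a polynomial of degree at most two in $x_i$.

### 2.2 Measurement Errors

We observe

$$
\mathbf y=\mathbf x+\boldsymbol\varepsilon, \tag{2}
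$$

where the *error* $\boldsymbol\varepsilon$ is independent of $\mathbf x$. Unlike the noise $z_j$, the error $\varepsilon_j$ is not passed on to the children of $x_j$. Primes denote a competing model, in which $\boldsymbol\varepsilon'$ is independent of $\mathbf x'$.

**Definition 1.** A real random variable with characteristic function $a$ is *rough* if there are constants $C$ and $N<2$, and a bounded random variable with characteristic function $b$, such that

$$
|a(\theta)|\ \ge\ |b(\theta)|\exp\{-C(1+|\theta|^N)\}\qquad\text{for all }\theta\in\mathbb R .
$$

Every bounded variable is rough, including zero. So are Laplace, gamma, logistic, Student and non-Gaussian stable variables. A variable that vanishes with probability above $1/2$ is rough whatever its remaining values, which covers outliers. Sums of independent rough variables are rough. A variable with a Gaussian summand is not.

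## 3 CAUSAL FLOW MODEL WITH MEASUREMENT ERROR

### 3.1 Identifiability

We use the hypothesis of Khemakhem et al. on each edge.

**(N)** For every edge $i\to j$, there is a value of the other parents of $j$ at which $t_j$ is injective and not affine as a function of $x_i$.

**Theorem 1 (Identifiability).** *Let $\mathbf x$ and $\mathbf x'$ be Gaussian flows on $\mathbb R^d$, with any orderings. Let $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon'$ each have independent rough coordinates, and suppose that $\mathbf x+\boldsymbol\varepsilon\overset{d}{=}\mathbf x'+\boldsymbol\varepsilon'$.*

1. *There is $\mathbf m\in\mathbb R^d$ such that $\mathbf x'\overset{d}{=}\mathbf x+\mathbf m$ and $\boldsymbol\varepsilon'\overset{d}{=}\boldsymbol\varepsilon-\mathbf m$.*
2. *If $\mathbf x$ satisfies (N), then the flows $\mathbf x$ and $\mathbf x'-\mathbf m$ have the same graph and the same mechanisms.*

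The proof is in Appendices A and B. The case $d=2$, $\boldsymbol\varepsilon=\boldsymbol\varepsilon'=0$ is the Gaussian theorem of Khemakhem et al. Part 1 places no condition on the mechanisms beyond continuity, so rough errors never make an identifiable Gaussian flow unidentifiable. If the errors are required to have mean zero, then $\mathbf m=0$, and under (N) all interventional distributions are identified too.

Part 1 fails if $N=2$ is allowed in Definition 1. Take $x_1=z_1$, $x_2=x_1+z_2$ and $x_3=x_1^3+z_3$, with a standard Gaussian error on $x_1$ alone. The law of $\mathbf y$ is symmetric in its first two coordinates, so even the parent of $x_3$ is undetermined.

### 3.2 Extension to Non-Gaussian Noise

Appendix A proves a more general version of Part 1. It covers all flows with sub-Gaussian noise such that, for each $j$, either $z_j$ is Gaussian or the scale $v_j(\mathbf x_{<\pi(j)})$ is not a discrete random variable. At a node whose scale varies continuously, the noise may therefore be skewed, bounded or discrete, and its law need not be known. Within this class, every identifiability criterion for error-free data remains valid under rough errors.

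Some condition of this kind is necessary. Let $t$ be a homeomorphism of $\mathbb R$, let $n_1,n_2$ be independent uniform variables, and put $\mathbf y=(x_1+n_1,\ t(x_1)+n_2)$. This is an additive noise model from $x_1$ to $x_2$ with error $(n_1,0)$. It is also one in the reverse direction, with cause $t(x_1)$ and error $(0,n_2)$. Thus the additive, arbitrary-noise case that Khemakhem et al. quote from Hoyer et al. has no counterpart to Theorem 1.

### 3.3 An Exact Criterion

Condition (N) is sufficient but not necessary. Call an edge $i\to j$ a *linear link* if it is the only directed path from $i$ to $j$ and, for all values of the other parents, $t_j$ is affine in $x_i$ and $v_j$ is constant in $x_i$.

**Theorem 2.** *Fix the mechanisms of a Gaussian flow, and replace each $v_j$ by $\sigma_jv_j$ with $\sigma_j>0$. Consider identifiability among Gaussian flows with independent rough errors. If there is a linear link, the graph is not identifiable for any $\boldsymbol\sigma$. If there is none, the graph and the mechanisms are identifiable, up to translation, whenever $(\sigma_1^{-2},\dots,\sigma_d^{-2})$ lies outside a finite union of hyperplanes.*

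The proof is in Appendix B. Exceptional noise levels do occur. The flow

$$
x_1=z_1,\qquad x_2=\sqrt{1+x_1^2}\;z_2,\qquad x_3=\frac{x_1|x_2|}{1+x_1^2}+\frac{z_3}{\sqrt{1+x_1^2}}
$$

has no linear link. Its density is proportional to $\exp\{-\tfrac12[x_1^2+x_3^2+(|x_2|-x_1x_3)^2]\}$, which is symmetric in $x_1$ and $x_3$. The reverse ordering therefore fits it exactly.

## 4 OTHER KINDS OF ERROR

### 4.1 Arbitrary Error Laws

For two variables, the direction can be recovered without Definition 1. The errors may be Gaussian, and their characteristic functions may vanish on intervals.

**Theorem 3.** *Let $x_1$ be Gaussian and $x_2=t(x_1)+\sigma v(x_1)z_2$ define a Gaussian flow, where $t$ and $v$ have at most polynomial growth. Let $\mathbf x'$ be a Gaussian flow with the reverse ordering. Let $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon'$ each have independent coordinates with arbitrary laws. If $\mathbf x+\boldsymbol\varepsilon\overset{d}{=}\mathbf x'+\boldsymbol\varepsilon'$, then $x_2$ is Gaussian.*

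*Consequently, if $v$ is not constant, a reverse model exists for at most two values of $\sigma>0$. If $v$ is constant and (N) holds, it exists for none.*

The proof is in Appendix C. It also shows, without the growth assumption, that no reverse model exists if $\mathbb E e^{\theta x_2}=\infty$ for some real $\theta$.

### 4.2 Dependent Errors

Hidden factors such as batch effects act on several measurements at once. The next result lets the coordinates of the error be dependent.

**Theorem 4.** *Let $\mathbf x$ and $\mathbf x'$ be flows on $\mathbb R^d$ with standard Gaussian noise, except that the first variable of each may have any positive, locally Lipschitz density. Suppose that:*

- *the mechanisms of $\mathbf x$ are locally Lipschitz and satisfy (N);*
- *the scales $v_j'$ of $\mathbf x'$ are bounded away from zero;*
- *$|\mathbb E e^{i\boldsymbol\theta\cdot\boldsymbol\varepsilon}|\ge c(1+|\boldsymbol\theta|)^{-K}$ on $\mathbb R^d$, for some $c,K>0$.*

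*If $\mathbf x+\boldsymbol\varepsilon\overset{d}{=}\mathbf x'+\boldsymbol\varepsilon'$ for some error $\boldsymbol\varepsilon'$, of any law, then the ordering of $\mathbf x'$ is a topological ordering of the graph of $\mathbf x$.*

The proof is in Appendix D. The condition on the error holds for $\boldsymbol\varepsilon=\Lambda\mathbf h$, where $\Lambda$ is any matrix and $\mathbf h$ has any number of independent Laplace or gamma coordinates.

## 5 DISCUSSION

Most identifiability results for causal graphs under measurement error concern linear models (Zhang et al., 2017; Yang et al., 2022, 2024). For non-linear regression, Schennach and Hu (2013) identify a model with additive noise and an unknown error on the regressor, taking the roles of the two variables as given. In an affine flow the noise is modulated by the parents. It cannot be merged with the error on the effect, and no additive model results. The idea of separating a Gaussian signal from errors without a Gaussian component goes back to Reiersøl (1950).

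The closest work in method is that of Gassiat et al. (2022). They identify a signal under two independent blocks of arbitrary errors, provided its Laplace transform has order less than two. Hälvä et al. (2021) allow order less than three for signals with no Gaussian component. We borrow from them the comparison of complex zeros through Hadamard's theorem, and condition (II) in Appendix A is a local form of their non-degeneracy assumption. Neither theorem applies to a Gaussian flow, whose first variable is Gaussian and whose later variables need not have any moments. Our result replaces their global tail condition by a local one, at the cost of restricting the errors. The new ingredient is the localization in Steps 1 and 2 of Appendix A, together with the induction along the ordering.

Once the latent law is known, Part 2 of Theorem 1 follows familiar lines. It combines the rational form of reversible mechanisms found by Khemakhem et al. with the fact that the log-density is quadratic in a sink, which is also used by Ng et al. (2026).

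Several cases remain open. We do not determine whether (N) identifies the graph under Gaussian errors when $d\ge3$, or whether the two exceptional levels of Theorem 3 can give a reverse model. Section 3.2 does not cover Laplace noise variables, although Laplace errors are covered. Our results concern population distributions and give no rates of estimation.

## 6 CONCLUSION

Affine autoregressive flows do not need exact observations to be identifiable. Under independent rough errors of unknown law, the observed distribution determines the law of a Gaussian flow up to translation, in any dimension. The condition that identifies the direction of one exactly observed edge then identifies the whole graph and all of its mechanisms.

## References

Chikahara, Y. (2026). Moment matters: Mean and variance causal graph discovery from heteroscedastic observational data. arXiv:2602.23602.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50. arXiv:2006.14226.

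Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É., and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*. arXiv:2106.09620.

Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J., and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NIPS*.

Immer, A., Schultheiss, C., Vogt, J. E., Schölkopf, B., Bühlmann, P., and Marx, A. (2023). On the identifiability and estimation of causal location-scale noise models. *ICML*. arXiv:2210.09054.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9.

Khemakhem, I., Monti, R. P., Leech, R., and Hyvärinen, A. (2021). Causal autoregressive flows. *AISTATS*. arXiv:2011.02268.

Lukacs, E. (1970). *Characteristic Functions*, 2nd edition. Griffin.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44.

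Ng, I., Xie, S., Dong, X., Spirtes, P., and Zhang, K. (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR*, 15.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 108.

Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Annales Polonici Mathematici*, 22.

Strobl, E. V. and Lasko, T. A. (2023). Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085.

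Xia, X., Chen, L., Hu, Y., and Li, C. (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

Yang, Y., Ghassami, A., Nafea, M., Kiyavash, N., Zhang, K., and Shpitser, I. (2022). Causal discovery in linear latent variable models subject to measurement error. arXiv:2211.03984.

Yang, Y., Nafea, M., Kiyavash, N., Zhang, K., and Ghassami, A. (2024). Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.

Yin, N. et al. (2024). Effective causal discovery under identifiable heteroscedastic noise model. arXiv:2312.12844.

Zhang, K., Gong, M., Ramsey, J., Batmanghelich, K., Spirtes, P., and Glymour, C. (2017). Causal discovery in the presence of measurement error: Identifiability conditions. arXiv:1706.03768.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

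# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Besides the three-lines, three-circles and two-constants theorems, we use the following classical facts.

- **(F1)** A quotient of entire functions of order at most $\rho$ that has neither zeros nor poles is the exponential of a polynomial of degree at most $\rho$ (Hadamard).
- **(F2)** If the Fourier transform of a finite positive measure on $\mathbb R$ extends to an entire function, the measure has all exponential moments (Lukacs, 1970, Chapter 7).
- **(F3)** An entire function of finite order $\rho>2$ whose zeros have exponent of convergence less than $\rho$ is not a characteristic function (Marcinkiewicz, 1939).
- **(F4)** For $0<\beta<1$ there is a non-zero, non-negative, continuous, compactly supported function on $\mathbb R^n$ whose Fourier transform is $O(e^{-|\omega|^\beta})$. A product of Gevrey bump functions will do (see Ingham, 1934).

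## A Identifiability of the latent law

Write $\mathbf x_{-j}$ for all coordinates other than $x_j$. Functions of no variables are constants.

**Definition 2.** A random vector $\mathbf x$ is *admissible* if it has the following two properties.

**(I) Local light tails.** There is an ordering $\pi$ such that, for every $j$ and every compact set $S$, we have $\mathbb E[\mathbf 1\{\mathbf x_{<\pi(j)}\in S\}\,e^{\tau x_j^2}]<\infty$ for some $\tau>0$.

**(II) Non-degeneracy.** For every $j$ and every $\theta\in\mathbb C$, there is a bounded Borel function $f$ with compact support such that $\mathbb E[f(\mathbf x_{-j})e^{i\theta x_j}]\ne0$.

The expectation in (II) exists by (I). Both properties are invariant under translation.

**Lemma 1.** *A flow with sub-Gaussian noise is admissible if, for each $j$, either $z_j$ is Gaussian or $v_j(\mathbf x_{<\pi(j)})$ is not concentrated on a countable set.*

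*Proof.* Property (I) holds because the mechanisms are bounded on compact sets. For (II), let $\psi$ be the entire characteristic function of $z_j$. The conditional expectation of $e^{i\theta x_j}$ given $\mathbf x_{<\pi(j)}$ is $W=e^{i\theta t_j}\psi(\theta v_j)$. The function $\psi$ has countably many zeros, and none if $z_j$ is Gaussian. Hence $W\neq0$ with positive probability.

For a large ball $S$, the function $f_0=\mathbf 1_S\overline W$ of $\mathbf x_{<\pi(j)}$ satisfies $\mathbb E[f_0e^{i\theta x_j}]=\mathbb E[\mathbf 1_S|W|^2]>0$. Multiply $f_0$ by the indicator of a large ball in the remaining coordinates of $\mathbf x_{-j}$, and use dominated convergence. ∎

Part 1 of Theorem 1 and the claim of Section 3.2 follow from Lemma 1 and the next theorem.

**Theorem 5.** *Let $\mathbf x$ and $\mathbf x'$ be admissible, possibly with different orderings. Let $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon'$ each have independent rough coordinates. If $\mathbf x+\boldsymbol\varepsilon\overset d=\mathbf x'+\boldsymbol\varepsilon'$, then $\mathbf x'\overset d=\mathbf x+\mathbf m$ and $\boldsymbol\varepsilon'\overset d=\boldsymbol\varepsilon-\mathbf m$ for some $\mathbf m\in\mathbb R^d$.*

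*Proof.* Label the variables so that $\mathbf x$ satisfies (I) in the natural order. Let $a_k,a_k'$ be the characteristic functions of the errors. Let $b_k,b_k'$ be the factors from Definition 1, with a common exponent $N\in[1,2)$. These factors are entire and equal to $1$ at the origin. Their real zeros are therefore discrete, and they include those of $a_k$ and $a_k'$ respectively. The characteristic functions $\varphi,\varphi'$ of $\mathbf x,\mathbf x'$ satisfy

$$
\varphi(\boldsymbol\theta)\prod_k a_k(\theta_k)=\varphi'(\boldsymbol\theta)\prod_k a_k'(\theta_k). \tag{3}
$$

We show by induction on $j$ that $a_k=a_k'$ for $k\le j$, after translating $\mathbf x'$ and $\boldsymbol\varepsilon'$ in opposite directions. For $j=d$, equation (3) and continuity then give $\varphi=\varphi'$.

Assume that $a_k=a'_k$ for $k<j$. Split $\mathbf x=(\mathbf u,x_j,\mathbf w)$ and $\mathbf x'=(\mathbf u',x_j',\mathbf w')$, both in the natural order. Throughout, $f$ denotes a bounded Borel function on $\mathbb R^{j-1}$ with compact support. For $\omega\in\mathbb R^{d-j}$ put

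$$
\Phi_f(\theta,\omega)=\mathbb E\big[f(\mathbf u)\,e^{i\theta x_j+i\omega\cdot\mathbf w}\big],
$$

and define $\Phi'_f$ from $\mathbf x'$ in the same way. Also put

$$
r(\theta)=\frac{a_j'(\theta)}{a_j(\theta)},\qquad A(\omega)=\prod_{k>j}\frac{a_k(\omega_k)}{a_k'(\omega_k)},\qquad B(\omega)=\prod_{k>j}b_k'(\omega_k).
$$

The set $\Omega=\{B\ne0\}$ has full measure and contains $0$. When $j=d$, the variable $\omega$ and the integrals over it are omitted.

Cancel the first $j-1$ error factors in (3), and use uniqueness of the Fourier transform in the first $j-1$ variables. This gives

$$
\Phi_f(\theta,\omega)A(\omega)=r(\theta)\,\Phi_f'(\theta,\omega) \tag{4}
$$

for $\omega\in\Omega$ and real $\theta$ with $b_j(\theta)\ne0$. By (I), $\Phi_f$ is entire in $\theta$ and $|\Phi_f|\le Ce^{C(\operatorname{Im}\theta)^2}$. By roughness, for real arguments,

$$
|b_j(\theta)r(\theta)|\le e^{C(1+|\theta|^N)},\qquad |A(\omega)B(\omega)|\le e^{C(1+|\omega|^N)}. \tag{5}
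$$

**Step 1: halving the exponent.** For $\omega\in\Omega$, consider the entire function of $\theta$

$$
\Psi(\theta,\omega)=e^{-\theta^2}b_j(\theta)\,\Phi_f(\theta,\omega)A(\omega)B(\omega).
$$

With $y=|\operatorname{Im}\theta|$, the bounds above give $|\Psi|\le\exp\{C(1+y^2+|\omega|^N)\}$. On the real axis, (4) gives $\Psi=e^{-\theta^2}b_jr\,\Phi'_fB$. By (5) and continuity, $\Psi$ is therefore bounded there uniformly in $\omega$.

Apply the three-lines theorem between the real axis and the horizontal line at distance $Y=1+y+|\omega|^{N/2}$ on the side of $\theta$. On that line $|\Psi|\le e^{CY^2}$, and this bound enters with weight $y/Y$. Hence

$$
|\Psi(\theta,\omega)|\le C\exp\{Cy(1+y+|\omega|^{N/2})\}. \tag{6}
$$

The exponent of $|\omega|$ is now less than one. This is what permits a compactly supported test function.

**Step 2: $r$ is meromorphic.** Choose $\beta\in(N/2,1)$ and a function $\chi(w)=\int k(\omega)e^{i\omega\cdot w}d\omega$ as in (F4), so that $|k(\omega)|\le Ce^{-|\omega|^\beta}$. The function $\chi_1(w)=\int B(\omega)k(\omega)e^{i\omega\cdot w}d\omega$ is the convolution of $\chi$ with a compactly supported probability measure. It is thus non-zero, non-negative and compactly supported. For $h\in\mathbb R^{d-j}$, define

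$$
P_{f,h}(\theta)=\int\Phi_f(\theta,\omega)A(\omega)B(\omega)k(\omega)e^{-i\omega\cdot h}\,d\omega,
$$

$$
Q_{f,h}(\theta)=\mathbb E\big[f(\mathbf u')\chi_1(\mathbf w'-h)\,e^{i\theta x_j'}\big].
$$

Use (6) and the maximum principle on circles that avoid the zeros of $b_j$. They give $|\Phi_fAB|\le Ce^{C|\omega|^{N/2}}$, locally uniformly in $\theta$, so $P_{f,h}$ is entire. Moreover,

$$
Cy|\omega|^{N/2}-\tfrac12|\omega|^\beta\le C'y^{\beta/(\beta-N/2)},
$$

so (6) shows that $e^{-\theta^2}b_jP_{f,h}$ has finite order.

The integrand defining $Q_{f,h}$ vanishes unless all of $\mathbf x'_{-j}$ lies in a compact set. This confines the predecessors of $x_j'$ in the ordering of $\mathbf x'$, whatever that ordering is. By (I), $Q_{f,h}$ is entire of order at most two.

Integrating (4) against $B(\omega)k(\omega)e^{-i\omega\cdot h}$ gives

$$
P_{f,h}=r\,Q_{f,h} \tag{7}
$$

on the real axis, outside a discrete set. If $f$ is the indicator of a large ball, then $Q_{f,h}(0)>0$ for some $h$. So $r$ extends to $\mathbb C$ as a quotient of entire functions of finite order. By the identity theorem, (7) holds on $\mathbb C$ for all $f$ and $h$.

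**Step 3: $r$ has no zeros.** Suppose $r(\theta_0)=0$. By (7), $P_{f,h}(\theta_0)=0$ for every $h$, so the integrable function $\Phi_f(\theta_0,\cdot)ABk$ vanishes almost everywhere. The functions $A$ and $B$ are non-zero almost everywhere, and so is the real-analytic function $k$. Thus $\Phi_f(\theta_0,\cdot)=0$.

This is the Fourier transform of a finite complex measure. It follows that $\mathbb E[f(\mathbf u)g(\mathbf w)e^{i\theta_0x_j}]=0$ for all $f$ and all bounded Borel $g$. A monotone class argument extends this to all bounded, compactly supported Borel functions of $(\mathbf u,\mathbf w)$. That contradicts (II) for $\mathbf x$.

**Step 4: $r$ has no poles.** By Step 3, $1/r$ is entire. Taking $\omega=0$ in (4) shows that $\Phi_f'(\cdot,0)=\Phi_f(\cdot,0)/r$ extends to an entire function. Applying this to $|f|$ and using (F2), we get $\mathbb E[|f(\mathbf u')|e^{R|x_j'|}]<\infty$ for every $R$.

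Hence the expectation defining $\Phi'_f$ converges for all complex $\theta$, and $\Phi_f'=\Phi_fA/r$ on $\mathbb C\times\Omega$. At a pole $\theta_0$ of $r$, we would have $\Phi'_f(\theta_0,\cdot)=0$ for every $f$. As in Step 3, that contradicts (II) for $\mathbf x'$.

**Step 5: $r$ corresponds to a translation.** By (F1), $r=e^{q}$ for a polynomial $q$ with $q(0)=0$. Choose $f\ge0$ with $\mathbb Ef(\mathbf u)=1$. Then $\Phi'_f(\cdot,0)=\Phi_f(\cdot,0)e^{-q}$ is a characteristic function. Its zeros are those of $\Phi_f(\cdot,0)$, which has order at most two. If $\deg q>2$, its order would be $\deg q$, contrary to (F3).

Since $r(-\theta)=\overline{r(\theta)}$ for real $\theta$, we conclude that $q(\theta)=\delta\theta^2-im_j\theta$ with $\delta$ and $m_j$ real. If $\delta>0$, then (5) gives $|b_j(\theta)|\le Ce^{-c\theta^2}$ on $\mathbb R$. If $\delta<0$, then $|a_j'|\le e^{\delta\theta^2}$, and roughness gives the same bound for $b_j'$. In either case a bounded random variable would have a real-analytic density on $\mathbb R$, which is impossible.

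So $\delta=0$ and $\varepsilon_j'\overset d=\varepsilon_j-m_j$. Replacing $(x_j',\varepsilon_j')$ by $(x_j'-m_j,\varepsilon_j'+m_j)$ completes the induction. ∎

## B Identifiability of the graph

For an ancestral set $S$ of a Gaussian flow, the density $p_S$ of $\mathbf x_S$ satisfies

$$
-2\log p_S=\sum_{k\in S}\left[\frac{(x_k-t_k)^2}{v_k^2}+2\log v_k\right]+\text{const}. \tag{8}
$$

**Lemma 2.** *Suppose that $\log p_S$ is not quadratic in $x_i$ whenever $S$ is ancestral and $i$ has a child in $S$. Then every Gaussian flow with the same law as $\mathbf x$ has the same graph and mechanisms.*

*Proof.* Let $i$ be last in the ordering $\pi'$ of the other flow. The two continuous densities coincide, so the log-density is quadratic in $x_i$. Hence $i$ is a sink of $\mathcal G$. Removing it leaves an ancestral set, whose marginal is a Gaussian flow in both models. Repeating the argument shows that $\pi'$ is a topological ordering of $\mathcal G$.

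The law of $x_j$ given its predecessors in $\pi'$ is then $\mathcal N(t_j,v_j^2)$, and it is also $\mathcal N(t_j',v_j'^2)$. Full support and continuity give $t_j=t_j'$ and $v_j=v_j'$. ∎

*Proof of Theorem 1, Part 2.* By Part 1, it suffices to check the hypothesis of Lemma 2. Suppose that (8) is quadratic in $x_i$, and let $j$ be the last child of $i$ in $S$.

The terms after $j$ do not involve $x_i$, so the sum of the remaining terms is quadratic in $x_i$. Among those, only the $j$-th involves $x_j$. Comparing the values at $x_j=0,1,-1$ shows that $1/v_j^2$ and $t_j/v_j^2$ are quadratic in $x_i$.

Fix the other parents of $j$. The positive polynomial $1/v_j^2$ has degree two or zero. In the first case, $t_j$ has the same finite limit at $\pm\infty$ and is not injective. In the second, $t_j$ has degree at most two, so it is affine if it is injective. This contradicts (N). ∎

*Proof of Theorem 2.* Let $i\to j$ be a linear link. The proper ancestors of $j$ other than $i$ form an ancestral set. List them first, then $i$, then $j$, and complete the list to a topological ordering. Given the earlier variables, $(x_i,x_j)$ is a non-degenerate Gaussian vector with continuous mean and covariance. Factoring its law in the opposite order gives a Gaussian flow with the same law and no edge $i\to j$.

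Now suppose that there is no linear link. For an ancestral set $S$ and a node $i$ with a child in $S$, let $L_{S,i}$ be the set of $\boldsymbol\kappa\in\mathbb R^d$ for which

$$
\sum_{k\in S}\left[\kappa_k\frac{(x_k-t_k)^2}{v_k^2}+2\log v_k\right]
$$

is quadratic in $x_i$. This set is empty or an affine subspace. By Part 1 of Theorem 1 and Lemma 2, the model is identifiable when $(\sigma_k^{-2})_k$ lies in none of these finitely many sets. It remains to show that $L_{S,i}\ne\mathbb R^d$.

If $L_{S,i}=\mathbb R^d$, then $\sum_{k\in S}\log v_k$ and each $(x_k-t_k)^2/v_k^2$, $k\in S$, are quadratic in $x_i$. For each child $k$ of $i$ in $S$, so are $v_k^{-2}$, $t_kv_k^{-2}$ and $t_k^2v_k^{-2}$. The product of $v_k^{-2}$ over these children is a polynomial in $x_i$ whose logarithm is a polynomial. It is therefore constant in $x_i$, and so is each factor. Then $t_k$ and $t_k^2$ are both quadratic, so $t_k$ is affine in $x_i$.

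Let $j$ be the first child of $i$ in $S$. A longer directed path from $i$ to $j$ would lie in $S$ and pass through an earlier child. So $i\to j$ is a linear link, a contradiction. ∎

## C Two variables with arbitrary errors

*Proof of Theorem 3.* We absorb $\sigma$ into $v$ until Step 4. Choose $I=[-\tau,\tau]$, with $0<\tau<1$, on which $\varphi(0,\cdot)$ and the characteristic functions of the four errors have no zeros. Put

$$
H(\xi,\eta)=\varphi(\xi,\eta)/\varphi(0,\eta),\qquad \xi\in\mathbb C,\ \eta\in I.
$$

Since $x_1$ is Gaussian, $H$ is entire in $\xi$ and bounded on $\{|\xi|\le2\}\times I$. For $\xi,\eta\in I$, equation (3) gives

$$
H(\xi,\eta)=\frac{a_1'(\xi)}{a_1(\xi)}\,\frac{\varphi'(\xi,\eta)}{\varphi'(0,\eta)}.
$$

Since $x_2'$ is Gaussian, the right side is entire in $\eta$ and at most $Ce^{C|\eta|^2}$ in modulus, uniformly for $\xi\in I$.

**Step 1: extension of $H$.** We use Bernstein's method for separately analytic functions (see Siciak, 1969). Let $c_n(\xi)$ be the Chebyshev coefficients of $H(\xi,\cdot)$ on $I$. They are entire in $\xi$ and uniformly bounded on $|\xi|\le2$. For $\xi\in I$ and $n\geq2$, Cauchy's estimate on the Bernstein ellipse of parameter $\sqrt n$ gives $|c_n(\xi)|\le C^nn^{-n/2}$.

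The two-constants theorem on $\{|\xi|<2\}\setminus I$ then gives $|c_n(\xi)|\le C^nn^{-cn}$ for $|\xi|\le1$. The Chebyshev polynomials satisfy $|T_n(\zeta)|\le(1+2|\zeta|)^n$. So for each $|\xi|\le1$, the series $\sum_nc_n(\xi)T_n(\eta/\tau)$ extends $H(\xi,\cdot)$ to an entire function of finite order.

**Step 2: $x_2$ has all exponential moments.** Let $\mu$ be the law of $x_2$, and let $\nu(dy)=\mathbb E[\cosh x_1;\,x_2\in dy]$, so that $\mu\le\nu$. Then

$$
\hat\nu=h\hat\mu\ \text{ on } I,\qquad h=\tfrac12\big(H(i,\cdot)+H(-i,\cdot)\big), \tag{9}
$$

and $h$ is entire of finite order. For $\delta>0$, let $\mu_\delta(dy)=\mathbb P(\cosh x_1<1/\delta,\ x_2\in dy)$. This measure has Gaussian tails, and $\mu\le\delta\nu+\mu_\delta$. Hence, for $g\ge0$ and $M>0$,

$$
\nu(g)\le M\mu(g)<\infty\quad\Longrightarrow\quad\nu(g)\le2M\mu_{1/(2M)}(g). \tag{10}
$$

We first obtain polynomial moments. Take a non-zero Schwartz function $\psi\ge0$ with $\hat\psi$ supported in $I$. By (9), $\nu*\psi=\mu*\psi_1$, where $\psi_1$ is the Schwartz function with transform $h\hat\psi$. The weight $g_L(y)=\min\{L,(1+|y|)^n\}$ satisfies

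$$
(1+|u|)^{-n}g_L(y)\le g_L(y+u)\le(1+|u|)^ng_L(y).
$$

Integrating $g_L$ against both convolutions gives $\nu(g_L)\le M\mu(g_L)$, with $M$ independent of $L$. Apply (10) and let $L\to\infty$. Thus $\nu$ and $\mu$ have all moments.

Next write $h(\eta)=\sum_kh_k(i\eta)^k$. Differentiating (9) at zero gives

$$
\frac{\nu(y^n)}{n!}=\sum_{k\le n}h_k\frac{\mu(y^{n-k})}{(n-k)!}.
$$

Fix $R>0$ and let $G_m(y)=\sum_{l\le m}(Ry)^{2l}/(2l)!$. Each odd term of $\sum_{n\le2m}|Ry|^n/n!$ is at most the sum of its two neighbours, so this sum is at most $3G_m(y)$. Multiply the last display by $R^n$ and sum over even $n\le2m$. We obtain

$$
\nu(G_m)\le3\Big(\sum_k|h_k|R^k\Big)\mu(G_m).
$$

Apply (10) and let $m\to\infty$. This gives $\nu(\cosh Ry)<\infty$ for every $R$.

**Step 3: $x_2$ is Gaussian.** By Step 2 and the Cauchy–Schwarz inequality, $\varphi$ is entire on $\mathbb C^2$. So $\varphi(\xi,\eta)=H(\xi,\eta)\varphi(0,\eta)$ for $|\xi|\le1$ and all $\eta\in\mathbb C$. A zero $\eta_0$ of $\varphi(0,\cdot)$ would make $\varphi(\cdot,\eta_0)$ vanish identically. But that function is the Fourier transform of the integrable, nowhere vanishing function

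$$
p_{x_1}(u)\exp\{i\eta_0t(u)-\eta_0^2v(u)^2/2\}.
$$

So $\varphi(0,\cdot)$ has no zeros.

For real $\theta$, tilt the law of $\mathbf x$ by $e^{\theta x_2}$. By the analytic continuation of (9), the tilted mean of $\cosh x_1$ is $h(-i\theta)$. Since $h$ has finite order, Markov's inequality gives $R_\theta=C(1+|\theta|)^C$ such that $|x_1|\le R_\theta$ with tilted probability at least $1/2$. Therefore

$$
\mathbb Ee^{\theta x_2}\le2\sup_{|u|\le R_\theta}\exp\{\theta t(u)+\theta^2v(u)^2/2\}.
$$

Polynomial growth of $t$ and $v$, used here for the first time, shows that $\varphi(0,\cdot)$ has finite order. By (F1) and (F3), $x_2$ is Gaussian.

**Step 4: the exceptional noise levels.** Restore $\sigma$, and let $T=t(x_1)-\mathbb Et(x_1)$ and $V=v(x_1)^2$. The fourth cumulant of $x_2$ is

$$
\kappa_4(T)+6\sigma^2\operatorname{Cov}(T^2,V)+3\sigma^4\operatorname{Var}(V).
$$

If $v$ is not constant, this vanishes for at most two values of $\sigma>0$. If $v$ is constant and $x_2$ is Gaussian, then $t(x_1)$ is Gaussian, as one sees by dividing characteristic functions. A continuous injective function is monotone, and a monotone map between Gaussian laws is affine. This contradicts (N). ∎

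## D Dependent errors

*Proof of Theorem 4.* It suffices to show that, for $d\ge2$, the last variable $\ell$ of $\mathbf x'$ is a sink of $\mathcal G$. We can then delete it from both models, which preserves the hypotheses, and repeat.

Since $v'_\ell$ is bounded away from zero, $|\varphi'(\boldsymbol\theta)|\le e^{-c\theta_\ell^2}$. The assumption on $\boldsymbol\varepsilon$ gives

$$
|\varphi(\boldsymbol\theta)|\le C(1+|\boldsymbol\theta|)^Ke^{-c\theta_\ell^2}. \tag{11}
$$

Suppose that $\ell$ has children in $\mathcal G$, and let $j$ be the first. Let $\mathbf u\in\mathbb R^n$ collect the predecessors of $x_j$ other than $x_\ell$. They form an ancestral set, so their density is continuous. Let $p(s,u)$ be the density of $(x_\ell,\mathbf u)$, and for fixed real $\eta$ put

$$
F_\eta(s,u)=p(s,u)\exp\{i\eta t_j(s,u)-\eta^2v_j(s,u)^2/2\}.
$$

This function is integrable and locally Lipschitz. By (11), its Fourier transform at $(\theta,\omega)$ is at most $C(1+|\omega|)^Ke^{-c\theta^2}$ in modulus.

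**Step 1: $F_\eta(\cdot,u_0)$ is entire of order at most two, for every $u_0$.** This is immediate if $n=0$. Otherwise, take a smooth, compactly supported probability density $\chi$ on $\mathbb R^n$, and let

$$
f_k(s)=\int F_\eta(s,u)\,2^{nk}\chi\big(2^k(u-u_0)\big)\,du,\qquad k\geq0.
$$

The $L^1$ norms of the $f_k$ are bounded, because the density of $\mathbf u$ is locally bounded. Together with the bound on $\hat F_\eta$, this gives

$$
|\hat f_k(\theta)|\le C\min\{1,\ 2^{(K+n)k}e^{-c\theta^2}\}.
$$

Split the inversion integral at a large multiple of $\sqrt k$. We find that $f_k$ is entire, with $|f_k(s)|\le\exp\{CR(\sqrt k+R)\}$ for $|s|\le R$ and $R\ge1$. The Lipschitz property also gives $|f_{k+1}-f_k|\le C2^{-k}$ on $[-1,1]$.

For $R\ge2$, apply the three-circles theorem to $(f_{k+1}-f_k)\big((\zeta+\zeta^{-1})/2\big)$ with radii $1$, $R$ and $2R$. On and inside the Bernstein ellipse of parameter $R$, it gives

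$$
|f_{k+1}-f_k|\le\exp\{-ck/\log R+CR\sqrt k+CR^2\}.
$$

The sum over $k$ is at most $\exp(CR^2\log R)$. So $f_k$ converges locally uniformly to an entire function of order at most two. On the real line the limit is $F_\eta(\cdot,u_0)$, by continuity.

**Step 2: $t_j$ is quadratic in $x_\ell$.** Fix $u_0$ and let $E_\eta=F_\eta(\cdot,u_0)/F_{-\eta}(\cdot,u_0)$. This is a quotient of entire functions of order at most two, and it equals $e^{2i\eta t_j(\cdot,u_0)}$ on the real line. Hence $E_1=(E_{1/m})^m$ on $\mathbb C$ for every integer $m\ge1$.

The multiplicity of any zero or pole of $E_1$ would be divisible by every $m$, so there are none. By (F1) and continuity, $t_j(\cdot,u_0)$ is a polynomial of degree at most two. Such a polynomial is affine if it is injective. Since $u_0$ was arbitrary, this contradicts (N). So $\ell$ is a sink of $\mathcal G$. ∎
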